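# Sharp Thresholds for Stage Solvers in Differential Dynamic Programming on Separable Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohno's differential dynamic programming algorithm converges locally with a wide range of solvers for its stage subproblems. This paper examines how much of that freedom remains when convergence must be global, or uniform in the size of the problem. The programs considered are separable, with $m$ linear equality constraints, a quadratic terminal stage, and $N$ scalar stages whose second derivatives lie in $[1,\kappa]$. One Newton step per stage gives global convergence for $\kappa<2$. Exact minimization at each stage, without step-size control, gives global convergence on all such programs if and only if $\kappa\le4/3$. For $\kappa>2$ its step can point directly away from the solution. For $\kappa>2$, bounded constraint columns and $N/m\to\infty$, its worst-case error growth in one iteration is $(N/m)^{(1/2-1/\kappa+o(1))m}$. On quadratic programs with sufficiently short columns, stage solvers of relative error $\alpha<1/3$ give a rate independent of $N$ and $m$. For every $\alpha\in(1/3,1)$, Newton steps damped by the fixed factor $1-\alpha$ can cause growth exponential in $m$, and the exact exponent is found.

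## 1. Introduction

When dynamic programming is applied to a mathematical program, the table of the optimal value function grows exponentially with the number $m$ of coupling constraints. Differential dynamic programming (D.D.P.), due to Jacobson and Mayne [5], replaces the table by a local quadratic model. Ohno [9] has carried this idea over to nonlinear programs with many constraints, and has left the solver of the stage subproblems to the user. His Theorem 2 gives local convergence for every solver which depends regularly on the model and contracts the error, however weakly. He has proposed damping of the stage steps to enlarge the convergence domain, and has left global stabilization open.

Later analyses have mainly treated the case of one Newton step per stage. Murray and Yakowitz [8], Liao and Shoemaker [7] and Pavlov, Shames and Manzie [11] have proved local quadratic convergence. Roulet et al. [12] and Xu and Shames [14] have proved global convergence with regularization or a line search. For linear state equations, D.D.P. with one Newton step per stage is Newton's method on the whole problem [4, 10]. The author knows of no earlier sharp bounds on the effect of choosing another stage solver.

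The purpose of this paper is to give such bounds for separable convex programs with linear constraints. Two departures from the Newton step are studied. The first is to minimize each stage model exactly, in the spirit of the strong variations of [5]. This lowers the threshold on the curvature ratio for global convergence from $2$ to $4/3$. The second is to solve each stage inexactly. On quadratic programs with short constraint columns, Ohno's threshold $1$ on the contraction factor becomes $1/3$ when the rate must be independent of the size. In both cases there is a range of parameters in which the error can grow like a power of $(N/m)^m$, where $N$ is the number of stages. This is the size of a state lattice with $N/m$ points on each axis. Thus exponential dependence on $m$, which D.D.P. removes from the storage, can return in the error.

Several ingredients have precedents. The number $1/2$ in Section 3 is the classical gain margin of linear-quadratic regulators [1], and that section finds the finite-horizon cost of violating it. Bounds of $1/3$ on inner errors occur for two-block saddle point iterations [2, 3]. The determinant estimate in Lemma 2 is standard in recursive least squares [6], as is the use of resolvents to measure transient growth [13].

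Section 2 describes the algorithm. Section 3 contains the basic lemmas and the main example. Exact minimization is discussed in Section 4 and inexact solvers in Section 5. The theorems are proved in Section 6.

## 2. Differential Dynamic Programming for Separable Programs

Let $x_0\in R^m$ and let $x_1,\dots,x_N$ be scalars. Consider the problem

$$\text{(P)}\qquad\text{minimize }\ \tfrac12\|x_0\|^2+\sum_{n=1}^Nf_n(x_n)\quad\text{subject to }\ x_0+\sum_{n=1}^Na_nx_n=b,$$

where each $f_n$ is strongly convex and twice continuously differentiable. All norms are Euclidean. The stages are numbered backwards, so that $x_N$ is decided first and $x_0$ last. The terminal stage has $m$ components so that Ohno's regularity condition (C₄) holds. The following conditions are used where indicated:

(A₁) $1\le f_n''(y)\le\kappa$ for all $n$ and $y$;

(A₂) $\|a_n\|^2\le\theta$ for all $n$, where $\theta\in(0,1]$ is fixed.

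Translate the optimal solution to the origin, and add to the objective the constraint multiplied by its optimal multiplier. This shifts all the vectors $p_n$ below by one constant vector and leaves the steps unchanged. Hence it is assumed that $b=0$ and $f_n'(0)=0$, so that $\|x\|$ is the error of $x=(x_0,\dots,x_N)$.

One iteration maps a feasible point $x$ to a feasible point $x^+$ as follows.

**Step 1:** Put $p_0=-x_0$ and $G_0=I$.

**Step 2:** For $n=1,\dots,N$, form the stage model

$$\varphi_n(y)=f_n(y)+a_n^Tp_{n-1}(y-x_n)+\tfrac12a_n^TG_{n-1}^{-1}a_n(y-x_n)^2 .$$

Apply the stage solver to $\varphi_n'(y)=0$, starting at $x_n$, and call the result $\tilde x_n$. Put $d_n=\tilde x_n-x_n$, $h_n=f_n''(x_n)$ and

$$p_n=p_{n-1}+G_{n-1}^{-1}a_nd_n,\qquad G_n=G_{n-1}+a_na_n^T/h_n.\tag{2.1}$$

**Step 3:** For $n=N,\dots,1$, put

$$x_n^+=\tilde x_n-h_n^{-1}a_n^TG_n^{-1}\sum_{j>n}a_j(x_j^+-x_j),\tag{2.2}$$

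and finally put $x_0^+=-\sum a_nx_n^+$.

Here $p_n$ and $G_n^{-1}$ estimate the gradient and the Hessian of the optimal value function. Equations (2.1) and (2.2) are (4.10), (4.11) and (4.14) of [9] for Problem (P), with the terminal stage solved exactly. Put

$$v_n=a_n/\sqrt{h_n},\qquad \ell_n=v_n^TG_{n-1}^{-1}v_n .$$

The identity $G_{n-1}^{-1}a_n=(1+\ell_n)G_n^{-1}a_n$ will be used repeatedly.

**Lemma 1.** *Let the $\tilde x_n$ and the positive numbers $h_n$ be arbitrary, and put $c_n=-a_n^Tp_n-h_n\tilde x_n$. Then $x^+$ minimizes $\frac12\|y_0\|^2+\sum(\frac12h_ny_n^2+c_ny_n)$ over feasible $y$, and*

$$\|x_0^+-x_0\|^2+\sum h_n(x_n^+-x_n)^2=\sum h_n(1+\ell_n)d_n^2.\tag{2.3}$$

*Moreover, the recursion (2.1) alone implies*

$$p_n^TG_np_n-p_{n-1}^TG_{n-1}p_{n-1}=(a_n^Tp_n)^2/h_n+2d_na_n^Tp_n-h_n\ell_nd_n^2.\tag{2.4}$$

**Proof:** In terms of $\Delta=y-x$, the function to be minimized is, up to a constant,

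$$x_0^T\Delta_0+\tfrac12\|\Delta_0\|^2+\sum\{\tfrac12h_n\Delta_n^2-(a_n^Tp_n+h_nd_n)\Delta_n\}.$$

Let $V_n(s)$ be the minimum of the terms of index at most $n$, given $\sum_{j>n}a_j\Delta_j=s$. By induction, the minimizing $\Delta_n$ is $d_n-h_n^{-1}a_n^TG_n^{-1}s$, and

$$V_n(s)=-\tfrac12\sum_{j=1}^nh_j(1+\ell_j)d_j^2+p_n^Ts+\tfrac12s^TG_n^{-1}s .$$

This gives (2.2). At the minimum over a subspace, the linear part equals $-2$ times the quadratic part, so the value of $V_N(0)$ gives (2.3). Substituting $p_{n-1}=p_n-G_{n-1}^{-1}a_nd_n$ gives (2.4). ∎

If all $h_n\ge1$, the optimality of $x^+$ yields $\|x^+\|^2\le-\sum c_nx_n^+$, and hence

$$\|x^+\|^2\le\sum c_n^2.\tag{2.5}$$

For one Newton step on $\varphi_n$ one has $c_n=f_n'(x_n)-h_nx_n$. Under (A₁) the ratio $f_n'(y)/y$ lies in $[1,\kappa]$. This gives the familiar estimate with which the other solvers will be compared.

**Corollary 1.** *Under Condition (A₁), the algorithm with one Newton step per stage satisfies $\|x^+\|\le(\kappa-1)\|x\|$.*

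## 3. Propagation of Gradient Errors

Both kinds of solver lead to a recursion of the form

$$p_n=p_{n-1}-G_n^{-1}v_n(\beta_n\pi_n+u_n),\qquad\pi_n=v_n^Tp_{n-1},\tag{3.1}$$

where $G_0=I$ and $G_n=G_{n-1}+v_nv_n^T$. Put

$$\Lambda=(N/m)^m .$$

In exponents of $\Lambda$, the symbol $o(1)$ denotes a quantity which tends to zero as $N/m\to\infty$, uniformly in $m\ge1$, with the other parameters fixed. In particular $C^m=\Lambda^{o(1)}$ for every constant $C>0$.

**Lemma 2.** *Suppose that $\|v_n\|\le1$ and that (3.1) holds with complex $p_n$, $u_n$ and $\beta_n$. Suppose that $|\beta_n|\le B$ and $\operatorname{Re}\beta_n\ge\beta$, where $0\le\beta\le1/2$. Then*

$$\|\pi\|\le\Lambda^{1/2-\beta+o(1)}(\|p_0\|^2+\|u\|^2)^{1/2}.$$

**Proof:** The arithmetic-geometric mean inequality gives $\prod(1+\ell_n)=\det G_N\le(1+N/m)^m$. Since $\ell_n\le1$ and

$$\ell_n^2\le v_n^TG_{n-1}^{-2}v_n=(1+\ell_n)(\operatorname{tr}G_{n-1}^{-1}-\operatorname{tr}G_n^{-1}),$$

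one has $\sum\ell_n^2\le2m$. From $\ell\le\ln(1+\ell)+\ell^2/2$ it follows that $\sum\ell_n\le m\ln(1+N/m)+m$.

Put $E_n=p_n^*G_np_n$ and $t_n=\beta_n\pi_n+u_n$. Then

$$E_n=E_{n-1}+|\pi_n|^2-2\operatorname{Re}(\bar\pi_nt_n)+|t_n|^2\ell_n/(1+\ell_n).$$

Hence, for $0<\varepsilon\le1$,

$$E_n+\tfrac\varepsilon2|\pi_n|^2\le E_{n-1}+(1-2\beta+\varepsilon+2B^2\ell_n)|\pi_n|^2+\tfrac4\varepsilon|u_n|^2 .$$

Use $|\pi_n|^2\le\ell_nE_{n-1}$ on the right, and iterate the resulting inequality for $E_n+\frac\varepsilon2\sum_{j\le n}|\pi_j|^2$. This gives

$$\|\pi\|^2\le8\varepsilon^{-2}e^{(2+4B^2)m}(1+N/m)^{(1-2\beta+\varepsilon)m}(\|p_0\|^2+\|u\|^2).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

For the lower bounds, fix $0<\beta<1/2$ and consider stages at which

$$u_n=0,\qquad\beta\le\beta_n\le\min\{1,\beta+\ell_n\}.\tag{3.2}$$

Both $\beta_n=\beta$ and $\beta_n=\beta(1+\ell_n)/(1+\beta\ell_n)$ satisfy these inequalities. A *run* is a sequence of $R$ consecutive stages with the same column.

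**Lemma 3.** *Suppose that a run with column $v$ satisfies (3.2) and starts from $(G,p)$, where $0<\ell=v^TG^{-1}v\le1$. After $j\le R$ of its stages, $p$ has become*

$$p-(1-\omega_j)G^{-1}vv^Tp/\ell,$$

*where*

$$R^{-\beta}/11\le\omega_j\le1,\qquad\omega_R\le\exp\{-\beta R\ell/(1+R\ell)\}.$$

**Proof:** At the $j$-th stage, $G_n^{-1}v=G^{-1}v/(1+j\ell)$ and $\ell_n\le1/j$. Thus $p$ moves along $G^{-1}v$, and $v^Tp$ is multiplied by $1-t_j$, where $t_j=\beta_n\ell/(1+j\ell)$. So $\omega_j=\prod_{i\le j}(1-t_i)$, and the upper bounds follow.

Also $t_j\le\min\{1,\beta+1/j\}/(j+1)\le1/2$. Therefore $\sum t_j\le\beta\ln(R+1)+1$ and $\sum t_j^2\le1$. Since $\ln(1-t)\ge-t-t^2$ on $[0,1/2]$, one has $\omega_j\ge e^{-2}(R+1)^{-\beta}\ge R^{-\beta}/11$. ∎

**Example 1.** Let $N\ge4m$ and $R=\lfloor N/(2m)\rfloor$, and let $e_1,\dots,e_m$ be the unit vectors. Take $a_1=a_2=\sqrt\theta e_1$, followed by $N-2-(2m-1)R$ zero columns. Then, for $i=1,\dots,m$ in turn, take

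- a run with column $\sqrt\theta\,e_i$;
- if $i<m$, a run with column $\sqrt{\theta/2}\,(e_i+R^{-1/2}e_{i+1})$.

These columns satisfy (A₂). The constraint matrix is well conditioned, since the eigenvalues of $I+\sum a_na_n^T$ lie between $1+\theta R$ and $3(1+\theta R)$.

**Lemma 4.** *Let $v_n=a_n$ be as in Example 1. Suppose that $p_2$ is a multiple of $e_1$ and that (3.1) and (3.2) hold for $n\ge3$. Then each of the last $R$ stages satisfies*

$$|\pi_n|\ge R^{-1/2}\left(\beta\theta^2R^{1/2-\beta}/88\right)^m\|p_2\|=R^{-1/2}\Lambda^{1/2-\beta-o(1)}\|p_2\| .$$

**Proof:** Let $y_i=|e_i^Tp|$ at the start of the run with column $\sqrt\theta e_i$, so that $y_1=\|p_2\|$. By Lemma 3, $|e_i^Tp|\ge R^{-\beta}y_i/11$ throughout this run. At its end, $e_i^TG^{-1}e_i\le1/(\theta R)$.

Let $i<m$. No column used so far has an $(i+1)$-th component, so $Ge_{i+1}=e_{i+1}$ and $e_{i+1}^Tp=0$. The next run therefore has $\theta/(2R)\le\ell\le1/R$ and $1-\omega_R\ge1-e^{-\beta\theta/3}\ge\beta\theta/4$. Lemma 3 gives

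$$y_{i+1}=(1-\omega_R)\frac{\theta R^{-1/2}}{2\ell}\,|e_i^Tp|\ge\frac{\beta\theta^2}{88}R^{1/2-\beta}y_i .$$

In the last run $|\pi_n|\ge\sqrt\theta R^{-\beta}y_m/11$, which proves the lemma. ∎

Thus the exponent in Lemma 2 is attained.

## 4. Combination with Exact Minimization

In this section $\tilde x_n$ is the minimizer of $\varphi_n$. Put $\rho(\kappa)=2(\kappa-1)/(2-\kappa)$ for $\kappa<2$, and $\rho(\kappa)=\infty$ otherwise.

**Theorem 1.** *Suppose that Condition (A₁) holds with $\kappa<2$. Then $\|x^+\|\le\rho(\kappa)\|x\|$ for all $m$, $N$ and $a_n$. If $\kappa\le4/3$, the algorithm converges from every feasible point.*

Neither assertion can be improved, even with only two constraints.

**Theorem 2.** *Let $\kappa>1$. For each $z$ in (i) or (ii) there are a program with $m=2$, $\|a_n\|\le1$ and smooth $f_n$ satisfying (A₁), and a feasible $x\ne0$, such that one iteration maps all feasible points near $\pm x$ to $\pm zx$.*

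*(i) $-\rho(\kappa)<z<0$. In particular, for every $\kappa>4/3$ the algorithm can have an attracting cycle of period two.*

*(ii) $\kappa>2$ and $z>2(\kappa-1)/(\kappa-2)$. In this case the step points directly away from the optimal solution.*

For $4/3<\kappa<2$, Corollary 1 shows that one Newton step per stage converges globally on the very program on which exact minimization cycles. In case (ii) the objective increases at $x+t(x^+-x)$ for every $t>0$. These are the trial points of the usual D.D.P. line search, which multiplies all $d_n$ by $t$ in Step 3. That line search therefore cannot stabilize the algorithm.

**Theorem 3.** *Let $\kappa>2$. The supremum of $\|x^+\|/\|x\|$, over all programs of size $(m,N)$ satisfying (A₁) and (A₂) and all feasible $x\neq0$, is*

$$\Lambda^{1/2-1/\kappa+o(1)}.$$

The proofs are given in Section 6. For $\kappa=3$, for instance, one Newton step per stage at most doubles the error, whereas exact minimization can multiply it by $(N/m)^{(1/6-o(1))m}$.

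**Remark 1.** Theorems 1 through 3 remain true if the Hessians are evaluated at the new points, that is, if $h_n=f_n''(\tilde x_n)$. The upper bounds use only $h_n\in[1,\kappa]$, and in the examples the two choices agree.

## 5. Combination with Inexact Solvers

In Theorems 4 and 5 the program is quadratic, with $f_n(y)=y^2/2$. Let $\hat x_n$ be the minimizer of $\varphi_n$. A stage solver has *relative error* $\alpha<1$ if $|\tilde x_n-\hat x_n|\le\alpha|x_n-\hat x_n|$. This corresponds to the linearly convergent case of Ohno's Condition (C₇).

**Theorem 4.** *Suppose that the quadratic program satisfies (A₂), that the stage solvers have relative error $\alpha$, and that $\bar\alpha=\alpha\sqrt{1+\theta}/(1-\alpha)<1/2$. Then*

$$\|x^+\|\le\frac{\bar\alpha}{1-\bar\alpha}\|x\| .$$

Thus for every $\alpha<1/3$ there is a $\theta>0$ for which the algorithm contracts at a rate independent of $m$ and $N$. The next theorem shows that no $\theta$ suffices when $\alpha>1/3$. It concerns the damped Newton step

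$$\tilde x_n=x_n-(1-\alpha)\varphi_n'(x_n)/\varphi_n''(x_n),\tag{5.1}$$

which is (6.2) of [9] with a fixed damping factor. Denote the iterates by $x^k$, and put

$$\gamma=\frac{3\alpha-1}{2(1+\alpha)},\qquad\tau=\frac{\alpha(1-\alpha)}{(1+\alpha)^2}.$$

**Theorem 5.** *Let $1/3<\alpha<1$, and apply the algorithm with (5.1) to a quadratic program satisfying (A₂).*

*(i) For all $k$, $\|x^k\|\le\Lambda^{\gamma+o(1)}\|x^0\|$. If $N/m$ is large and $0<\varepsilon<1$, then $\|x^k\|\le\varepsilon\|x^0\|$ for all $k\ge C\ln(\Lambda/\varepsilon)$, where $C$ depends only on $\alpha$.*

*(ii) For Example 1 there are a feasible $x^0\ne0$ and an index $k=(\tau+o(1))\,m\ln(N/m)$ such that $\|x^k\|\ge\Lambda^{\gamma-o(1)}\|x^0\|$.*

For halved Newton steps, $\gamma=1/6$ and $\tau=1/9$. On a quadratic program the growth is transient. On a nonlinear program it limits the convergence domain.

**Corollary 2.** *Let $1/3<\alpha<1$ and $0<\gamma'<\gamma<\gamma''$. There is a constant $K$ such that the following holds whenever $N/m$ is large. Consider the programs with smooth $f_n$ which satisfy (A₂) and*

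$$1/K\le f_n''\le K,\qquad|f_n'''|\le K,\qquad f_n(y)=y^2/2\ \text{ for }|y|\le1 .$$

*On all of them the algorithm with (5.1) converges if $\|x^0\|\le\Lambda^{-\gamma''}$. On one of them it diverges from a point with $\|x^0\|\le(N/m)^{1/2}\Lambda^{-\gamma'}$.*

Undamped Newton steps solve each of these programs in one iteration from every feasible point with $\|x^0\|\le1$.

**Remark 2.** The growth in Theorem 5 depends on Ohno's gradient formula (2.1). Other versions of D.D.P., such as [14], add a term proportional to the residual of the stage equation. On a quadratic program this makes $p_n$ exact and restores the rate $\alpha$. That correction has no effect in Section 4, where the residual is zero.

## 6. Proofs

**Proof of Theorem 1.** Write $f_n'(\tilde x_n)=q_n\tilde x_n$ with $q_n\in[1,\kappa]$. Exact minimization means

$$q_n\tilde x_n+a_n^Tp_n=0.\tag{6.1}$$

Thus $c_n=(q_n-h_n)\tilde x_n$, and (2.5) gives $\|x^+\|\le(\kappa-1)X$, where $X^2=\sum_{n\ge1}\tilde x_n^2$.

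For fixed $h$ and $q$, equations (2.1) and (6.1) make $\tilde x$ a linear function of $x$. So assume $\|x\|=1$, and put $Y=(1-\|x_0\|^2)^{1/2}$. Sum (2.4) over $n$, and use $h_n\ge1$ and $q_n(2-q_n)\ge\kappa(2-\kappa)$. If $X\ge1$, the result is

$$\begin{aligned}\kappa(2-\kappa)X^2+\sum h_n\ell_nd_n^2&\le2\kappa\sum|\tilde x_nx_n|+1-Y^2\\&\le2\kappa XY+2(1-Y)\le2\kappa X .\end{aligned}$$

Hence $X\le2/(2-\kappa)$ in every case, which proves the estimate.

Suppose that $X=2/(2-\kappa)$. Equality then holds throughout, so $Y=1$, $|\tilde x_n|=X|x_n|$ and $\ell_nd_n=0$ for all $n$. Choose $n\ge1$ with $x_n\ne0$. Then $d_n\ne0$, so $a_n=0$, and (6.1) gives $\tilde x_n=0$, a contradiction. For fixed columns, $X$ is continuous on the compact set of all admissible $(x,h,q)$. Its maximum is therefore less than $2/(2-\kappa)$. Since $\rho(4/3)=1$, the error contracts for $\kappa\le4/3$. ∎

The *linear model with slope $q$* is the iteration defined by $h_n=1$ and by (6.1) with $q_n=q$.

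**Lemma 5.** *Let $1<q<\kappa$, and let the linear model with slope $q$ map a feasible $x$ to $x^+$. There are smooth $f_n$ satisfying (A₁) and $f_n'(0)=0$ for which the algorithm with exact minimization maps all feasible points near $\pm x$ to $\pm x^+$.*

**Proof:** Choose a smooth function $\chi$, supported in $(-1/2,1/2)$, with $\chi(y)=(1-q)y$ near $0$ and $1-q\le\chi'\le\kappa-q$. Let $Z_n=\{0,\pm x_n,\pm\tilde x_n\}$, and let $\varepsilon>0$ be less than every distance between distinct points of $Z_n$. Put

$$f_n'(y)=qy+\sum_{\zeta\in Z_n}\varepsilon\chi((y-\zeta)/\varepsilon).$$

Then (A₁) holds, and $f_n'(y)=y+(q-1)\zeta$ near each $\zeta\in Z_n$. By induction on $n$, the algorithm agrees with the linear model at $\pm x$.

The stage minimizers depend continuously on the starting point. Near $\pm x$, therefore, $h_n=1$ and $c_n=f_n'(\tilde x_n)-\tilde x_n$ is constant. By Lemma 1 the next iterate is constant as well. ∎

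**Proof of Theorem 2.** Choose $q\in(1,\kappa)$ such that

$$\nu=(1-q)/z,\qquad\beta=(1-\nu)/q$$

satisfy $0<\beta<1/2$. In case (i), take $q$ slightly above the root of $\rho(q)=-z$, so that $q-1<-z<\rho(q)$. In case (ii), take $q$ close to $\kappa$. Note that $\nu\ne0,1$.

With $h_n=1$, consider the recursion

$$G_{n-1}(y_n-y_{n-1})=-\beta a_na_n^Ty_n.\tag{6.2}$$

This is (3.1) with $u_n=0$ and $\beta_n=\beta(1+\ell_n)/(1+\beta\ell_n)$. Write $y_N=\Phi y_0$. The first task is to find columns in $R^2$ for which $\Phi$ has the eigenvalue $1/\nu$.

Let $\sigma$ be the sign of $\nu$, and put $\xi=(1,\sqrt R)^T$. Take $a_1=(1,\sigma)^T/\sqrt2$, then a run with column $e_2$, and then a run with column $\xi/\sqrt{2R}$. By Lemma 3,

$$\Phi=(I-\psi\xi^T)\Psi\Phi_1,\qquad\Phi_1=I-\frac{\beta}{1+\beta}a_1a_1^T .$$

Here $\Psi$ is bounded as $R\to\infty$, and $e_2^T\Psi=\omega e_2^T$ with $\omega\ge R^{-\beta}/11$. The last run starts from

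$$G=\begin{pmatrix}3/2&\sigma/2\\\sigma/2&3/2+R\end{pmatrix},$$

so that $G^{-1}\xi\to\frac23e_1$ and $\xi^TG^{-1}\xi\to\frac53$. For this run $R\ell\to5/6$. Hence $\psi=(1-\omega')(\frac25e_1+o(1))$, where $1-\omega'\le1$ is bounded away from zero. Since $e_2^T\Phi_1e_1=-\sigma\beta/(2+2\beta)$ and $\beta<1/2$,

$$\sigma\operatorname{tr}\Phi=O(1)-\sigma\sqrt R\,\omega\,e_2^T\Phi_1\psi\to+\infty .$$

Also $0<\det\Phi\le1$. For large $R$, therefore,

$$\det(\nu^{-1}I-\Phi)=\nu^{-2}-\nu^{-1}\operatorname{tr}\Phi+\det\Phi<0 .$$

Now multiply all columns by $t\in[0,1]$. At $t=0$ this determinant is $(\nu^{-1}-1)^2>0$, so it vanishes for some $t$. Fix those columns and a nonzero real solution of (6.2) with $y_0=\nu y_N$.

Define

$$\mu=-\frac{y_N}{1-\beta},\qquad p_n=\frac{y_n+\nu\mu}{\beta},\qquad\tilde x_n=-\frac{a_n^Tp_n}{q},$$

$$x_0=-\nu\mu,\qquad x_n=\nu(\tilde x_n-a_n^T\mu).$$

Then $x\ne0$, $p_0=\nu\mu=-x_0$ and

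$$d_n=(1-\nu)\tilde x_n+\nu a_n^T\mu=-a_n^Ty_n .$$

Hence (2.1) and (6.1) hold. By (6.2), $G_ny_n-G_{n-1}y_{n-1}=(1-\beta)a_na_n^Ty_n$, and so $\sum a_na_n^Ty_n=\nu\mu-G_N\mu$. Consequently

$$(1-\nu)\sum a_n\tilde x_n=G_N\mu-\nu\mu-\nu(G_N-I)\mu=(1-\nu)G_N\mu .$$

Thus $x_0+\sum a_nx_n=\nu(\sum a_n\tilde x_n-G_N\mu)=0$, and $x$ is feasible.

In the linear model $c_n=(q-1)\tilde x_n$, and

$$zx_0=(q-1)\mu,\qquad zx_n+c_n=(q-1)a_n^T\mu .$$

These are the Lagrange conditions for the minimization in Lemma 1, so $x^+=zx$. Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** Equations (2.1) and (6.1) give

$$d_n=-\frac{q_nx_n+\sqrt{h_n}\,\pi_n}{q_n+h_n\ell_n}.$$

Hence (3.1) holds with

$$\beta_n=\frac{h_n(1+\ell_n)}{q_n+h_n\ell_n}\in[1/\kappa,\kappa],\qquad u_n=\frac{\beta_nq_nx_n}{\sqrt{h_n}}.$$

By (2.3), $\|x^+-x\|^2\le2\kappa\|d\|^2$. Lemma 2 with $\beta=1/\kappa$ now gives the upper bound.

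For the lower bound, fix $q\in(2,\kappa)$ and apply the linear model with slope $q$ to Example 1. Take $x_2=1$, $x_0=-\sqrt\theta e_1$ and all other components zero. The first two stages give

$$p_2=\frac{q\sqrt\theta}{q+\theta/(1+\theta)}\left(\frac q{q+\theta}-\frac1{1+\theta}\right)e_1,$$

which is nonzero and independent of $N$ and $m$ in norm. For $n\ge3$, (3.2) holds with $\beta=1/q$, and $|d_n|\ge|\pi_n|/(q+1)$. By (2.3) and Lemma 4,

$$\|x^+-x\|\ge\|d\|\ge\Lambda^{1/2-1/q-o(1)},$$

while $\|x\|\le\sqrt2$. Apply Lemma 5, and let $q$ tend to $\kappa$. ∎

**Proof of Theorem 4.** Here $h_n=1$. Put $s_n=\sum_{j>n}a_jx_j$ and

$$\delta_n=x_n+a_n^TG_n^{-1}s_n,\qquad g_n=p_n-G_n^{-1}s_n,$$

$$\eta_n=\frac{a_n^Tg_{n-1}}{1+\ell_n},\qquad\varepsilon_n=\tilde x_n-\hat x_n .$$

Then $\varphi_n'(y)=(1+\ell_n)(y+a_n^TG_n^{-1}s_n+\eta_n)$, and (2.2) gives $\delta_n^+=\tilde x_n+a_n^TG_n^{-1}s_n$. Together with (2.1) this yields $g_0=0$ and

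$$x_n-\hat x_n=\delta_n+\eta_n,\qquad\delta_n^+=\varepsilon_n-\eta_n,\qquad g_n=g_{n-1}+G_{n-1}^{-1}a_n\delta_n^+.\tag{6.3}$$

For the undamped Newton step, $x^+=0$ and $d=-\delta$. Hence (2.3) shows that every feasible $x$ satisfies

$$\|x\|^2=\sum(1+\ell_n)\delta_n^2.\tag{6.4}$$

In particular, $x\mapsto\delta$ is a linear bijection from the feasible set onto $R^N$.

Apply (2.4) with $(g_n,\delta_n^+)$ in place of $(p_n,d_n)$. Since $a_n^Tg_n+\delta_n^+=(1+\ell_n)\varepsilon_n$,

$$g_n^TG_ng_n-g_{n-1}^TG_{n-1}g_{n-1}=(1+\ell_n)^2\varepsilon_n^2-(1+\ell_n)(\delta_n^+)^2 .$$

Summation gives $\|x^+\|^2\le\sum(1+\ell_n)^2\varepsilon_n^2$. Now $\ell_n\le\theta$, and $|\varepsilon_n|\le\alpha|\varepsilon_n-d_n|$ implies $|\varepsilon_n|\le\alpha|d_n|/(1-\alpha)$. By (2.3), $\|x^+\|\le\bar\alpha\|x^+-x\|$, and the triangle inequality proves the theorem. ∎

**Proof of Theorem 5.** With (5.1), equation (6.3) gives $\delta_n^+=\alpha\delta_n-(1-\alpha)\eta_n$. The map $\delta\mapsto\delta^+$ is thus linear and triangular with diagonal $\alpha$. For complex $w$ with $|w|<1/\alpha$, the series

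$$D_n(w)=\sum_{k\ge0}w^k\delta_n^{k+1},\qquad P_n(w)=\sum_{k\ge0}w^kg_n^k$$

therefore converge. Put $\pi_n=a_n^TP_{n-1}$. Then

$$D_n=-\frac{\beta(w)\pi_n+u_n}{1+\ell_n},\qquad\beta(w)=\frac{1-\alpha}{1-\alpha w},\qquad u_n=-\frac{\alpha(1+\ell_n)\delta_n^0}{1-\alpha w},$$

and $P_n$ satisfies (3.1) with $P_0=0$ and $\beta_n=\beta(w)$.

On the circle $|w|=r$ one has $\operatorname{Re}\beta(w)\ge\beta(-r)$. Put $\gamma(r)=1/2-\beta(-r)$, so that $\gamma(1)=\gamma$. For fixed $r<1/\alpha$ with $\gamma(r)>0$, Lemma 2, Cauchy's estimate and (6.4) give

$$\|x^{k+1}\|\le r^{-k}\Lambda^{\gamma(r)+o(1)}\|x^0\|\qquad\text{for all }k\ge0.\tag{6.5}$$

Taking $r=1$, and then a fixed $r>1$, proves (i).

In Example 1, take $\delta_2^0=1$ and all other $\delta_n^0=0$. At $w=-r$ the vector $P_2$ is a fixed nonzero multiple of $e_1$, and (3.2) holds for $n\ge3$. By Lemma 4, each of the last $R$ stages satisfies

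$$|D_n(-r)|\ge R^{-1/2}\Lambda^{\gamma(r)-o(1)}\|x^0\|.\tag{6.6}$$

With $r=1$ this gives

$$\sum_k\|x^{k+1}\|\ge\|D(-1)\|\ge\Lambda^{\gamma-o(1)}\|x^0\| .$$

It remains to locate a large term of this sum. Fix $\varepsilon\in(0,\tau)$. Since $\gamma(e^t)=\gamma+\tau t+O(t^2)$, there is a small $t>0$ for which

$$\gamma(e^t)-t(\tau+\varepsilon)<\gamma,\qquad\gamma(e^{-t})+t(\tau-\varepsilon)<\gamma .$$

Apply (6.5) with $r=e^t$ to the terms with $k\ge(\tau+\varepsilon)\ln\Lambda$, and with $r=e^{-t}$ to those with $k\le(\tau-\varepsilon)\ln\Lambda$. Their total is at most $\Lambda^{\gamma-c+o(1)}\|x^0\|$ for some $c>0$. Only $O(\ln\Lambda)$ terms remain, so one of them is at least $\Lambda^{\gamma-o(1)}\|x^0\|$. As $\varepsilon$ is arbitrary, (ii) follows. ∎

**Proof of Corollary 2.** If $\|x^0\|\le\Lambda^{-\gamma''}$, then by Theorem 5(i) the iterates of the quadratic program stay in the unit ball. They are therefore also the iterates of the given program, and they converge.

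For divergence, begin with the quadratic program and the initial point used in (6.6), and note that $\delta_N=x_N$. Fix $t\in(0,1)$ with $\gamma(t^2)>\gamma'$, and let $k_0$ maximize $t^k|x_N^k|$. By (6.6) with $r=t^2$,

$$|x_N^{k_0}|\ge t(1-t)|D_N(-t^2)|\ge R^{-1/2}\Lambda^{\gamma(t^2)-o(1)}\|x^0\| .$$

Rescale $x^0$ so that $|x_N^{k_0}|=1/t$. Then $|x_N^k|\le1$ for $k<k_0$, and $\|x^0\|\le(N/m)^{1/2}\Lambda^{-\gamma'}$ when $N/m$ is large.

Only $f_N$ will be altered. This does not affect (6.3) for $n<N$, so the sequence $g_{N-1}^k$ is unchanged. Put $\lambda=a_N^TG_{N-1}^{-1}a_N\le1/R$. The variable $x_N$ obeys

$$x_N^{k+1}=x_N^k-(1-\alpha)\frac{f_N'(x_N^k)+\lambda x_N^k+a_N^Tg_{N-1}^k}{f_N''(x_N^k)+\lambda}.\tag{6.7}$$

Put $\sigma=\min\{1-t,1/4\}$ and $K_0=48/((1-\alpha)\sigma)$. Fix smooth functions $\chi_0$ and $\chi_1$, supported in $(-\sigma,\sigma)$, such that

$$\chi_i(0)=i\sigma/4,\qquad\chi_i'\ge\chi_i'(0)=1/K_0-1 .$$

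For $k=k_0,k_0+1,\dots$ in turn, let $\zeta=x_N^k$ and add $\zeta\chi_i((y-\zeta)/\zeta)$ to $f_N'(y)$. Choose $i\in\{0,1\}$ so that the numerator in (6.7) has modulus at least $\sigma|\zeta|/8$. If $R\ge K_0$, the denominator is at most $2/K_0$. The step then has length at least $3|\zeta|$, so $|x_N^{k+1}|\ge2|x_N^k|$.

The supports of the added terms are consequently disjoint from one another and from $[-1,1]$, and no earlier step is disturbed. The resulting $f_N$ satisfies the stated bounds with a constant $K$ depending only on $\alpha$ and $t$, and $|x_N^k|\to\infty$. ∎

## 7. Conclusion

Ohno's local convergence theorem admits a large class of stage solvers. The results above are consistent with it, but show that its neighbourhood of attraction cannot be made uniform in the size of the problem for that class. They also show that solving the stages more accurately can destroy global convergence. For the separable programs considered, the sharp thresholds are the curvature ratio $4/3$ for exact minimization and, in the quadratic case with short columns, the relative error $1/3$ for inexact solvers. The lower bounds carry over to every wider class of programs which contains (P).

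Three questions are left open. The threshold for exact minimization with a single constraint has not been determined. Nor has it been decided whether a line search makes exact minimization globally convergent for $4/3<\kappa\le2$. Finally, the examples use a particular order of the stages, and it would be useful to know whether a random order removes the exponential dependence on $m$.
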